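\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Approximate Coalition-Proofness of Reverse Auctions\\ That Are Supermodular up to $k$ Constraints:\\ The Sharp Order $k\log k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vickrey-Clarke-Groves (VCG) outcomes lie in the core when bids are convex and constraints are of polymatroid type, but one further constraint can destroy this property. We study reverse auctions with $k$ side constraints that have no duality gap and whose objective is supermodular once these constraints are priced by arbitrary fixed multipliers. We prove that the VCG utility of every coalition is at most $O(k\log k)$ times what the core allows, for any number of bidders and goods. This covers additive convex bids under polymatroid-type constraints and $k$ arbitrary linear inequalities. It also bounds the profit from collusion and shill bidding, provided that the manipulated bids keep the market in the class. The order $k\log k$ is optimal for the class: it is attained by convex markets whose goods are gross substitutes at all multipliers. These markets have a second stage cost that is not of polymatroid type, and for the polymatroid subclass our lower bound is $k+1$.
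\end{abstract}

\section{Introduction}

Electricity and control reserves are bought in reverse auctions, where an operator minimizes the declared cost of meeting technical requirements. The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding a dominant strategy in these markets. Its weakness is that it pays each bidder for that bidder's own marginal contribution. A group of complementary bidders can then be paid many times for one joint contribution, which invites collusion and shill bidding. Outcomes in the \emph{core} exclude such overpayment \cite{AM,DM}.

Karaca, Sessa, Walton and Kamgarpour \cite{KSWK} showed that the VCG outcome is in the core for every set of participants exactly when the market objective is supermodular, and that the mechanism is then coalition-proof. Their main sufficient condition \cite[Theorem~5]{KSWK} asks for convex bids and polymatroid-type constraints. It gives no guarantee once a line limit or an emission cap is added. In this paper, we determine how much of the guarantee survives $k$ side constraints.

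The closest quantitative result is due to Karaca and Kamgarpour \cite{KG}. They introduced the supermodularity ratio, whose reciprocal is the factor by which VCG utilities can violate a core constraint, and used it to bound the profit from manipulations. For general markets they bound this factor by the number of bidders that can be removed without losing feasibility. That number grows with the market even if there is only one side constraint. Other work identifies settings in which the factor is one. These include substitutes valuations for indivisible goods \cite{AM}, concave substitutes valuations for divisible goods \cite{MS}, and single-commodity network markets \cite{CC}. Core-selecting mechanisms \cite{DM,KG2} remove the violation in general, at the price of dominant-strategy incentive-compatibility. We keep the VCG mechanism and bound the violation in terms of $k$ alone.

We consider markets that have no duality gap in the side constraints and are supermodular at every value of the multipliers. Our contributions are the following. First, we prove that the factor is $O(k\log k)$ in these markets, see Theorem~\ref{thm:upper}. Second, we deduce an extension of \cite[Theorem~5]{KSWK} to $k$ arbitrary linear side constraints and a convex second stage that enters through them, see Theorem~\ref{thm:poly}. Third, we prove a matching lower bound $\Omega(k\log k)$ for the full class, see Theorem~\ref{thm:lower}. Simple examples suggest that each side constraint should add one to the factor. The lower bound shows that no linear bound holds, even for convex markets whose goods are gross substitutes at all multipliers. We do not determine the exact order in the polymatroid subclass, where it lies between $k$ and $k\log k$.

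Section~\ref{sec:frame} sets up the model. Section~\ref{sec:upper} presents the upper bound and its consequences, and Section~\ref{sec:lower} presents the lower bound. The theorems are proved in the appendices.

\section{Mechanism Framework}\label{sec:frame}

We use the model of \cite{KSWK}, with the constraints split into two groups. There are $t$ types of goods and a finite set $L$ of bidders. Bidder $l$ has a true cost $c_l$ and submits a bid $b_l$. Both are nonnegative functions of its supply $x_l\in\R^t_+$ that vanish at zero. We write $\C$ and $\B$ for the two profiles. For $R\subseteq L$, the market objective is
\begin{equation}\label{eq:market}
J(\B_R)=\inf_{x,y}\Big\{\sum_{l\in R}b_l(x_l)+d(x,y)\ \Big|\ (x,y)\in\mathcal X,\ h(x,y)\le0,\ x_{-R}=0\Big\}.
\end{equation}
Here $y$ collects the second stage variables, $d$ is the second stage cost, and $\mathcal X$ describes the \emph{base constraints}. The function $h$ takes values in $\R^k$ and describes the \emph{side constraints}. An infeasible problem has value $+\infty$. We abbreviate $\B_{L\setminus K}$ to $\B_{-K}$.

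\subsection{The VCG mechanism and the core}

Whenever we speak of the VCG mechanism, we assume that \eqref{eq:market} has a minimizer $(x^*,y^*)$ for $R=L$ and stays feasible when one bidder is removed. Bidder $l$ supplies $x_l^*$ and is paid $b_l(x_l^*)+\bar u_l$, where
\[
\bar u_l=J(\B_{-l})-J(\B)
\]
is its \emph{revealed utility}. Its true utility is the payment minus $c_l(x_l^*)$.

The core for the profile $\B$ consists of the vectors $u\in\R^L_+$ with
\begin{equation}\label{eq:core}
\sum_{l\in K}u_l\le J(\B_{-K})-J(\B),\qquad\forall K\subseteq L,
\end{equation}
where the operator receives $-J(\B)-\sum_lu_l$. A core-selecting mechanism pays $b_l(x^*_l)+u_l$ for some such $u$.

\begin{example}[Reserve Market]\label{ex}
Bidders $1,\dots,k+1$ each offer one unit for free, and a reserve bidder $r$ offers one unit at unit price $1$. The base constraints are these capacities and $x_1+x_r\ge1$. The side constraints are $x_l+x_r\ge1$ for $l=2,\dots,k+1$. Removing any nonempty set of free bidders raises the cost from $0$ to $1$. The VCG mechanism therefore pays $k+1$ in total, whereas the core allows at most $1$.
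\end{example}

\subsection{Pricing the side constraints}

For multipliers $\lambda\in\R^k_+$, the \emph{priced objective} is
\[
J_\lambda(\B_R)=\inf_{x,y}\Big\{\sum_{l\in R}b_l(x_l)+d(x,y)+\lambda^\top h(x,y)\ \Big|\ (x,y)\in\mathcal X,\ x_{-R}=0\Big\}.
\]
A set function $f$ is supermodular if $f(S\cup R)+f(S\cap R)\ge f(S)+f(R)$ for all $S,R$, and submodular if the reverse inequality holds.

\begin{definition}\label{def}
The market is \emph{supermodular up to $k$ constraints} under $\B$ if
\begin{itemize}
\item[(i)] for every $\lambda\in\R^k_+$, the function $R\mapsto J_\lambda(\B_R)$ is supermodular with values in $\R\cup\{+\infty\}$;
\item[(ii)] $J(\B_R)=\sup_{\lambda\in\R^k_+}J_\lambda(\B_R)$ for every $R\subseteq L$.
\end{itemize}
We denote by $\kappa(k)$ the smallest number such that
\begin{equation}\label{eq:ratio}
\sum_{l\in K}\big[J(\B_{R\setminus l})-J(\B_R)\big]\le\kappa(k)\big[J(\B_{R\setminus K})-J(\B_R)\big]
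\end{equation}
for all such markets and profiles and all $K\subseteq R\subseteq L$ with $J(\B_{R\setminus K})<\infty$.
\end{definition}

Thus $1/\kappa(k)$ is the worst supermodularity ratio of the class in the sense of \cite{KG}.

\section{Ensuring Approximately Coalition-Proof VCG Outcomes}\label{sec:upper}

Our first result is a bound that does not depend on the number of bidders, the number of goods, or the numerical data.

\begin{theorem}\label{thm:upper}
We have $\kappa(0)=1$, and there is an absolute constant $c_1$ such that
\[
\kappa(k)\le c_1k\log(k+1),\qquad\forall k\ge1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It sorts the bidders into classes whose utilities agree within a factor of two. Measured in units of the coalition's core bound, each class receives $O(k)$ by Tverberg's theorem. The main step shows that the classes $I,\dots,2I-1$ receive $O(k)$ \emph{together}, once $I$ exceeds a multiple of $\log(k+1)$. A merging argument disposes of all but the first $O(k^2)$ classes.

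The consequences for manipulations follow by the argument of \cite[Theorem~1]{KG}.

\begin{corollary}\label{cor}
Let the market be supermodular up to $k$ constraints under the submitted bids $\B$.
\begin{itemize}
\item[(i)] The vector $\bar u/\kappa(k)$ is in the core. The total VCG payment is at most $\kappa(k)$ times the largest total core-selecting payment.
\item[(ii)] Let $\B=(\B_K,\C_{-K})$ and $J(\C_{-K})<\infty$. The collective true utility of $K$ is at most
\begin{equation}\label{eq:coll}
\big[J(\C_{-K})-J(\C)\big]+(\kappa(k)-1)\big[J(\C_{-K})-J(\B)\big].
\end{equation}
The first term vanishes if the members of $K$ lose under truthful bidding.
\item[(iii)] Suppose instead that $K$ consists of identities of one bidder, and that pooling their supplies preserves feasibility and the second stage cost. Then \eqref{eq:coll} holds with this bidder's truthful VCG utility as the first term.
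\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:core}, \eqref{eq:ratio} and $b_l\ge0$. For (ii) and (iii), the true total cost of $(x^*,y^*)$ is at least $J(\C)$. Hence the bids of $K$ at $x^*$ exceed its true cost by at most $J(\B)-J(\C)$. Adding the bound $\sum_{l\in K}\bar u_l\le\kappa(k)[J(\C_{-K})-J(\B)]$ gives \eqref{eq:coll}.
\end{proof}

\subsection{Markets with polymatroid-type base constraints}

We now add side constraints and a second stage to the markets of \cite[Theorem~5]{KSWK}:
\begin{equation}\label{eq:poly}
\begin{split}
J(\B_R)=\min_{x,y}\ &\sum_{l\in R}b_l(x_l)+d(y)\\
\mathrm{s.t.}\ &\sum_{\tau\in T}\sum_{l\in L}x_{l,\tau}\ge M(T),\quad\forall T\subseteq\{1,\dots,t\},\\
&0\le x_l\le\bar X_l,\ \forall l\in L,\qquad x_{-R}=0,\qquad y\in\mathcal Y,\\
&\sum_{l\in L}A_lx_l+h_0(y)\le0.
\end{split}
\end{equation}
The last line contains the $k$ side constraints, and the matrices $A_l\in\R^{k\times t}$ are arbitrary.

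\begin{theorem}\label{thm:poly}
Suppose that each bid is a sum of continuous convex functions of the individual types, and that $M$ is supermodular with $M(\emptyset)=0$. Suppose also that $\mathcal Y$ is nonempty, compact and convex, and that $d$ and the components of $h_0$ are continuous and convex. Then \eqref{eq:poly} is supermodular up to $k$ constraints. In particular, it satisfies \eqref{eq:ratio} with factor $1$ if $k=0$, and with factor $c_1k\log(k+1)$ if $k\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The case $k=0$ recovers \cite[Theorem~5]{KSWK}. As an application, consider a connected DC power flow network with fixed demands and $m$ limited lines. Each line gives two inequalities, and exact power balance gives one more, so $k=2m+1$. Example~\ref{ex} is also of the form \eqref{eq:poly}, so the worst factor for these markets is at least $k+1$.

\section{Markets Attaining the Bound}\label{sec:lower}

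We next show that the logarithm in Theorem~\ref{thm:upper} is necessary. In the markets below, each bidder supplies its own type of good, so $x\in\R^L_+$. We say that the goods are \emph{gross substitutes at $\lambda$} if the operator's cost function
\[
p\mapsto\inf_{x\ge0,\,y}\big[d(x,y)+p^\top x+\lambda^\top y\big]
\]
is supermodular on the lattice $\R^L_+$ of prices. This is the usual dual form of the condition \cite{AM,MS}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ with the following property. For every sufficiently large $k$, there is a market with $\mathcal X=\R^L_+\times\R^k$, a finite convex second stage cost $d(x,y)$, side constraints $y\le0$, and zero bids $\B$, such that $\Delta=J(\B_\emptyset)-J(\B)$ is positive and finite and:
\begin{itemize}
\item[(i)] The market is supermodular up to $k$ constraints under $\B$, and the goods are gross substitutes at every $\lambda\in\R^k_+$.
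\item[(ii)] The total VCG payment is at least $c_2\Delta k\log k$, whereas a core-selecting mechanism pays at most $\Delta$.
\item[(iii)] There are true costs, consisting of start-up costs only, under which all bidders lose when truthful and earn a collective utility of at least $c_2\Delta k\log k$ by jointly bidding $\B$.
\end{itemize}
Consequently, $\kappa(k)=\Theta(k\log k)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The construction has classes of bidders indexed by $i$, from about $\log k$ to a multiple of $k$. Class $i$ earns a total of order $k/i$. The classes use the same side constraints at different scales, and removing all of them raises the cost by only a constant. The logarithm comes from the harmonic sum. Part (iii) shows that the coefficient in \eqref{eq:coll} also has the right order.

\section{Conclusion}

For markets that are supermodular up to $k$ constraints, the worst violation of the core by VCG utilities has order $k\log k$. The same order governs the profit of colluding losers, relative to the cost reduction that their bids declare. The constants in our proofs are large, and we have not optimized them. The second stage cost in Theorem~\ref{thm:lower} depends jointly on $x$ and $y$, so those markets are not of the form \eqref{eq:poly}. Whether \eqref{eq:poly} admits a bound linear in $k$ remains open.

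\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Notation introduced in an appendix is local to it. For $k=0$, supermodularity gives \eqref{eq:ratio} with factor one, and singletons give equality. Let $k\ge1$ and $n=k+1$.

Fix $K\subseteq R$ with $J(\B_{R\setminus K})<\infty$, and put $f(S,\lambda)=J_\lambda(\B_{R\setminus S})$ for $S\subseteq K$. This function is finite and bounded above. It is nondecreasing and supermodular in $S$. As an infimum of affine functions, it is concave and upper semicontinuous in $\lambda\in\R^k_+$. If we subtract $\varepsilon\norm{\lambda}_1$, the suprema over $\lambda$ converge to $J(\B_{R\setminus S})$ as $\varepsilon\downarrow0$. We may therefore also assume that each $f(S,\cdot)$ has compact superlevel sets. Call a function with these properties \emph{admissible}, and define
\[
V(S)=\max_\lambda f(S,\lambda)-\max_\lambda f(\emptyset,\lambda),\qquad v_l=V(\{l\}),\qquad v(S)=\sum_{l\in S}v_l .
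\]
We call $v(S)$ the \emph{weight} of $S$. It suffices to prove $v(K)=O(n\log n)V(K)$ for every admissible $f$. Admissibility is preserved if we restrict to a subset of the bidders, or if we treat the blocks of a partition as single bidders. The case $V(K)=0$ is trivial, so we normalize $\max_\lambda f(\emptyset,\lambda)=0$ and $V(K)=1$.

We work on the cone $\Omega=\{s(1,\lambda)\mid s\ge0,\ \lambda\in\R^k_+\}\subseteq\R^n$ and write $\sigma$ for the first coordinate on $\R^n$. Define $F_S(s(1,\lambda))=sf(S,\lambda)$ and $G=-F_\emptyset\ge0$. Concavity, monotonicity and supermodularity give, on $\Omega$,
\begin{gather}
F_S(\theta+\theta')\ge F_S(\theta)+F_S(\theta'),\qquad -G\le F_S\le V(S)\sigma\le\sigma,\label{eq:A1}\\
F_{S_1\cup\dots\cup S_r}\ge F_{S_1}+\dots+F_{S_r}+(r-1)G\quad\text{for disjoint }S_1,\dots,S_r.\label{eq:A2}
\end{gather}
In particular, $G$ is subadditive. For each $l$, choose $\theta_l=(1,\lambda_l)$ with $F_l(\theta_l)=v_l$. For $T\in(0,1]$, let
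\[
D_T=\{\theta\in\Omega\mid\sigma(\theta)=1,\ G(\theta)\le T\},\qquad C_T=\R_+D_T.
\]
The set $D_T$ is compact and convex. It spans $\R^n$, since by convexity it contains a zero $(1,\lambda^0)$ of $G$ and the points obtained by slightly increasing one coordinate of $\lambda^0$. Thus $C_T$ is a closed convex cone with nonempty interior, and $G\le T\sigma$ on it.

We use Tverberg's theorem \cite{Tv}: any family of at least $(r-1)(k+1)+1$ points in $\R^k$ can be partitioned into $r$ parts whose convex hulls have a common point.

\begin{lemma}\label{lem:tv}
(i) At most $n/\tau$ bidders have $v_l\ge\tau>0$. (ii) A convex set disjoint from $D_T$ contains $\theta_l$ for at most $2n/T$ bidders.
\end{lemma}

\begin{proof}
Let $S\ne\emptyset$ be the set of bidders in question and $r=\lceil|S|/n\rceil$. Take a Tverberg partition $S_1,\dots,S_r$ of their points $\theta_l$, with common point $\theta$. By monotonicity and concavity, $F_{S_j}(\theta)\ge\min_{l\in S}v_l$. Hence \eqref{eq:A2} gives
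\[
1\ge r\min_{l\in S}v_l+(r-1)G(\theta).
\]
In case (i), this yields $r\le1/\tau$. In case (ii), $G(\theta)>T$, so $r\le1+1/T\le2/T$.
\end{proof}

The next lemma shows that most $\theta_l$ behave almost like members of $C_T$. It uses the classical device of a basis of maximal determinant, also known as a barycentric spanner \cite{AK}.

\begin{lemma}\label{lem:cone}
There is a basis $e_1,\dots,e_n\in D_T$ of $\R^n$, with sum $a(T)$, such that:
\begin{itemize}
\item[(i)] For all but $2n^2/T$ bidders, the coordinates of $\theta_l$ in this basis lie in $[-1,n]$. For these bidders, $\theta_l+a(T)\in C_T$.
\item[(ii)] Let $W$ have density proportional to $e^{-\sigma}$ on $C_T$. For all but $62n^2/T$ bidders, $\Prob(W-\theta_l\in C_T)\ge1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose the basis in $D_T$ with the largest absolute determinant. By Cramer's rule, all points of $D_T$ have coordinates in $[-1,1]$. Apply Lemma~\ref{lem:tv}(ii) to the $n$ halfspaces on which some coordinate is below $-1$. The remaining $\theta_l$ have coordinates that are at least $-1$ and sum to $\sigma(\theta_l)=1$. Both claims follow.

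(ii) Write $C=C_T$. Let $\nu$ be the measure on $\R^n$ with density proportional to $e^{-\sigma}$ and $\nu(C)=1$. Then $\nu(A+\theta)=e^{-\sigma(\theta)}\nu(A)$. For a bidder that is not exceptional in (i), put $A_l=(C+\theta_l/n)\setminus C$. These sets lie in $C-a(T)/n$, which has measure $e$.

For $\theta\notin C$, there is a linear functional that is nonnegative on $C$ and negative at $\theta$. If $\theta\in A_l$, it is negative at $\theta_l$. By Lemma~\ref{lem:tv}(ii), each point is thus in at most $2n/T$ of the sets $A_l$. Therefore $\sum_l\nu(A_l)\le2en/T$.

If $W+\theta_l\notin C$, then $W+j\theta_l/n\in A_l$ for some $j\in\{1,\dots,n\}$. Hence $\Prob(W+\theta_l\notin C)\le en\,\nu(A_l)$. This probability exceeds $1/4$ for at most $8e^2n^2/T\le60n^2/T$ of these bidders. For the others,
\[
\Prob(W-\theta_l\in C)=\nu\big(C\cap(C+\theta_l)\big)=e^{-1}\Prob(W+\theta_l\in C)\ge\frac3{4e}\ge\frac14.\qedhere
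\]
\end{proof}

Next, we show that every very large class contains bidders that can be merged with little loss.

\begin{lemma}\label{lem:merge}
Let $0<\varepsilon<1$, and let $S$ consist of $N\ge(20n^4/\varepsilon)^n$ bidders with $\tau<v_l\le2\tau$. Then some $S'\subseteq S$ with $|S'|\ge2$ satisfies $V(S')\ge(1-\varepsilon)v(S')$.
\end{lemma}

\begin{proof}
If $V(S)\ge v(S)$, take $S'=S$. Otherwise restrict to $S$, and rescale $f$ and $\tau$ so that $V(S)=1$. Then $2N\tau>1$, so $T=4n^2/N\le\min\{1,8n^2\tau\}$. By Lemma~\ref{lem:cone}(i), at least $N/2$ of the $\theta_l$ have coordinates in $[-1,n]^n$. Divide this cube into at most $(14n^4/\varepsilon)^n<N/2$ cubes of side at most $\zeta=\varepsilon/(9n^3)$. Two bidders $l\neq j$ fall in the same cube.

Let $\theta$ be the coordinatewise maximum of $\theta_l$ and $\theta_j$ in the chosen basis. Then $\theta-\theta_l\in C_T$ and $\sigma(\theta-\theta_l)\le n\zeta$. By \eqref{eq:A1}, $F_l(\theta)\ge v_l-n\zeta T\ge(1-8\varepsilon/9)v_l$, and likewise for $j$. Since $\sigma(\theta)\le1+\varepsilon/9$, inequality \eqref{eq:A2} gives
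\[
V(\{l,j\})\ge\frac{1-8\varepsilon/9}{1+\varepsilon/9}(v_l+v_j)\ge(1-\varepsilon)(v_l+v_j).\qedhere
\]
\end{proof}

For $i\ge1$, let $\tau_i=2^{-i}$ and $K_i=\{l\mid\tau_i<v_l\le2\tau_i\}$. Lemma~\ref{lem:tv}(i) gives $v(K_i)\le2n$. The central lemma gives a bound of the same order for $I$ classes together.

\begin{lemma}\label{lem:window}
There is an absolute constant $c_0$ such that $\sum_{i=I}^{2I-1}v(K_i)=O(n)$, uniformly over integers $I\ge c_0\log n$.
\end{lemma}

\begin{proof}
We construct a point $y$ with $\sigma(y)=O(nI)$ at which disjoint groups of bidders collect a multiple of $I$ times their weight. Set
\[
\alpha=\lceil I/100\rceil,\qquad T=2^{-I/2},\qquad m=4n^3I,\qquad\Lambda=2\alpha m\,2^{16\alpha}e^{\alpha+1}.
\]
Since $\Lambda=O(n^3I^22^{0.18I})$, a large $c_0$ ensures that
\begin{equation}\label{eq:par}
\alpha\ge20,\qquad 10n^2I2^{-I}\le T,\qquad I\lceil10\Lambda\rceil T\le1.
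\end{equation}
Throughout, $i$ and $i'$ range over $I,\dots,2I-1$.

\emph{Step 1: a random point.} Let $T_i=n^2I\tau_i\le1$. Discard from these classes the exceptions of Lemma~\ref{lem:cone}(ii) at level $T$. Discard from each $K_i$ also the exceptions of Lemma~\ref{lem:cone}(i) at level $T_i$. The discarded weight is at most $124n^2T+4\le128$. Let $w$ be the retained weight. We may assume $w>0$.

Define $\psi_i=\sigma+2G/\tau_i$ on $\Omega$ and $\psi_i=+\infty$ elsewhere. This function is subadditive and positively homogeneous, and $\{\psi_i\le1\}$ is bounded with nonempty interior. Put $a_i=a(T_i)/m$. We have $\psi_i\le(1+2n^2I)\sigma$ on $C_{T_i}$, and $(n+1)(1+2n^2I)\le m$. Hence, for every retained $l\in K_i$,
\begin{equation}\label{eq:shift}
\psi_i(a_i)\le1,\qquad\psi_i(\theta_l/m+a_i)\le1.
\end{equation}
Let $X_i$ have density proportional to $e^{-\psi_i}$. Let $W_1,\dots,W_{16\alpha}$ have density proportional to $e^{-\sigma}$ on $C_T$. Take all these vectors independent, and set
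\[
Y=\sum_iX_i+\sum_{j=1}^{16\alpha}W_j.
\]
By homogeneity, $\psi_i(X_i)$ and $\sigma(W_j)$ are Gamma distributed with mean $n$. Thus $\mathbb E\,\sigma(Y)\le nI+16\alpha n\le2nI$.

For a retained $l\in K_i$, let $E_l$ be the event that $Z=X_i-a_i$ lies in $\Omega$ and
\begin{equation}\label{eq:event}
F_l(Z)+G(Z)\ge\alpha\tau_i/2,\qquad F_l(Z)\ge-T,\qquad\sum_{i'\ne i}G(X_{i'})\le T.
\end{equation}
Fix a regular conditional distribution of all the vectors given $Y$, and let
\[
B_l=\{y\mid\Prob(E_l\mid Y=y)<1/(10\Lambda)\}.
\]

\emph{Step 2: we show that $\Prob(Y\notin B_l)\ge1/4$.} For $s\ge0$, put $\chi(s)=s+\psi_i(X_i+s\theta_l)-\psi_i(X_i)$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(a)] $\sum_{i'}\psi_{i'}(X_{i'})\le20nI$;
\item[(b)] $\chi(2\alpha)\ge\alpha$;
\item[(c)] $W_j-\theta_l\in C_T$ for at least $2\alpha$ indices $j$.
\end{itemize}
By Markov's inequality, (a) fails with probability at most $1/20$. The variable $\exp(\psi_i(X_i)-\psi_i(X_i+2\alpha\theta_l))$ is a ratio of densities and has mean at most one. So (b) fails with probability at most $e^{-\alpha}$. The count in (c) has mean at least $4\alpha$ and variance at most $4\alpha$. So (c) fails with probability at most $1/\alpha$. Hence $\Prob(\mathcal G)\ge0.85$. By \eqref{eq:par}, condition (a) implies $\sum_{i'}G(X_{i'})\le T$.

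On $\mathcal G$, let $s\le2\alpha$ be the least positive multiple of $1/m$ with $\chi(s)\ge\alpha$. Replace $X_i$ by $X_i+s\theta_l+a_i$. For the first $2\alpha$ indices in (c), replace $W_j$ by $W_j-s\theta_l/(2\alpha)$, which lies in $C_T$ by convexity. This map changes $Y$ to $Y+a_i$. Its image lies in $E_l$. Indeed, the new value of $Z$ is $X_i+s\theta_l$, and \eqref{eq:A1} gives
\[
F_l(Z)\ge s\tau_i-G(X_i)\ge-T,\qquad F_l(Z)+G(Z)\ge s\tau_i+G(Z)-G(X_i)=\frac{\tau_i}2\chi(s).
\]

The map does not decrease the density of any $W_j$. By \eqref{eq:shift} and $\chi(s-1/m)<\alpha$,
\[
\psi_i(X_i+s\theta_l+a_i)\le\psi_i\big(X_i+(s-1/m)\theta_l\big)+1\le\psi_i(X_i)+\alpha+1.
\]
So the joint density decreases by a factor of at most $e^{\alpha+1}$. The value of $s$ and the set of modified indices divide $\mathcal G$ into at most $2\alpha m\,2^{16\alpha}$ pieces, and the map is a translation on each piece. Summing over the pieces, we obtain
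\[
\Prob(\mathcal G,\ Y+a_i\in B_l)\le\Lambda\,\Prob(E_l,\ Y\in B_l)\le1/10.
\]
Thus $\Prob(Y+a_i\notin B_l)\ge3/4$. Finally, $\psi_i(x+a_i)\le\psi_i(x)+1$ for all $x$. Translating $X_i$ by $a_i$ therefore gives $\Prob(Y\notin B_l)\ge e^{-1}\Prob(Y+a_i\notin B_l)\ge1/4$.

\emph{Step 3: forming the groups.} We have $\Prob(\sigma(Y)>16nI)\le1/8$. By Step 2 and averaging, there is a point $y$ with $\sigma(y)\le16nI$ such that the retained bidders with $y\notin B_l$ have weight at least $w/8$. We choose $y$ outside a null set, so that conditionally on $Y=y$ the vectors almost surely sum to $y$ and satisfy $X_i\in\Omega$ and $W_j\in C_T$.

Draw $\lceil10\Lambda\rceil$ independent samples from this conditional distribution. If $y\notin B_l$, then with probability at least $1/2$ the event $E_l$ occurs in some sample. Fix the samples so that the bidders covered in this way have weight at least $w/16$. Group these bidders by their class and by the first sample that covers them. By \eqref{eq:par}, there are at most $1/T$ groups.

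Consider a group $S\subseteq K_i$ and the point $Z=X_i-a_i$ of its sample. By \eqref{eq:A2}, \eqref{eq:event} and $\alpha\tau_i/2\le T$,
\[
F_S(Z)\ge(|S|-1)\alpha\tau_i/2-T\ge\alpha v(S)/4-2T.
\]
The remainder $y-Z=a_i+\sum_{i'\ne i}X_{i'}+\sum_jW_j$ lies in $\Omega$, and
\[
G(y-Z)\le\tau_i/2+T+T\sigma(y)\le T(2+\sigma(y)).
\]
Hence $F_S(y)\ge\alpha v(S)/4-T(4+\sigma(y))$ by \eqref{eq:A1}. Summing over the groups and using \eqref{eq:A2} gives
\[
\sigma(y)\ge\alpha w/64-(4+\sigma(y)).
\]
Therefore $w\le64(32nI+4)/\alpha=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=1/(2n)$ and $\phi(s)=s+s^{1+\eta}$. Choose a partition of $K$ that maximizes the sum of $\phi(V(S))$ over its blocks $S$. Since $s\le\phi(s)\le2s$ on $[0,1]$, the weight $v(K)$ is at most twice the sum of $V(S)$ over the blocks. We treat the blocks as bidders. At the cost of a factor of two, we may thus assume that
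\begin{equation}\label{eq:nomerge}
\phi(V(S))\le\sum_{l\in S}\phi(v_l),\qquad\forall S\subseteq K.
\end{equation}

We claim that $|K_i|<(800n^5)^n2^{i/2}$ for all $i$. Otherwise, Lemma~\ref{lem:merge} with $\varepsilon=\tau_i^\eta/(40n)$ gives a set $S\subseteq K_i$ with $|S|\ge2$ and $V(S)\ge(1-\varepsilon)w$, where $w=v(S)$. Here $\tau_i\le w\le2$, and $v_l\le2w/3$ for $l\in S$. Using $1-(2/3)^\eta\ge\eta/3$ and $\phi(w)\le3w$, we get
\[
\sum_{l\in S}\phi(v_l)\le\phi(w)-\frac{w\tau_i^\eta}{6n}<\phi(w)-6\varepsilon w\le(1-\varepsilon)^2\phi(w)\le\phi(V(S)).
\]
This contradicts \eqref{eq:nomerge} and proves the claim.

Since $800n^5\le2^{10n}$, the claim gives $v(K_i)\le2^{1+10n^2-i/2}$. The classes with $i>20n^2$ therefore have total weight $O(1)$. Let $I_0=\lceil c_0\log n\rceil$. The classes with $i<I_0$ have total weight at most $2nI_0$. The remaining classes are covered by $O(\log n)$ applications of Lemma~\ref{lem:window}, with $I=I_0,2I_0,4I_0,\dots$. Hence $v(K)=O(n\log n)$.
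\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Here and in Appendix~\ref{app:lower} we use two standard facts. The first is Sion's minimax theorem \cite{Si}. It allows infimum and supremum to be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact. The second concerns the Lov\'asz extension, which integrates a set function over the superlevel sets of a vector. It is concave for a supermodular function and convex for a submodular one \cite{Lo}. In the former case it is also supermodular as a function of the vector, as one sees level by level.

\begin{proof}
The base constraints define a compact convex set. If this set is nonempty, the minimax theorem gives Definition~\ref{def}(ii). If it is empty, both sides equal $+\infty$.

For Definition~\ref{def}(i), we use the lattice argument of Topkis \cite{To}, as applied to auctions in \cite{AM,CC}. Fix $\lambda$. For $p\in\R^t_+$, let
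\[
\hat M(p)=\int_0^\infty M(\{\tau\mid p_\tau>s\})\,ds,\qquad\pi_l(p)=\max_{0\le x_l\le\bar X_l}\big[p^\top x_l-b_l(x_l)-\lambda^\top A_lx_l\big].
\]
The first constraints in \eqref{eq:poly} hold if and only if $p^\top\sum_lx_l\ge\hat M(p)$ for all $p\ge0$. Since $\hat M$ is concave and positively homogeneous, the minimax theorem gives
\[
J_\lambda(\B_R)=\min_{y\in\mathcal Y}\big[d(y)+\lambda^\top h_0(y)\big]+\sup_{p\ge0}\Big[\hat M(p)-\sum_{l\in R}\pi_l(p)\Big]>-\infty.
\]
Each $\pi_l$ is nondecreasing and additive across types. Hence, for all $p,p'\ge0$ and $R,R'\subseteq L$,
\[
\sum_{l\in R\cup R'}\pi_l(p\wedge p')+\sum_{l\in R\cap R'}\pi_l(p\vee p')\le\sum_{l\in R}\pi_l(p)+\sum_{l\in R'}\pi_l(p').
\]
Subtract this from $\hat M(p\wedge p')+\hat M(p\vee p')\ge\hat M(p)+\hat M(p')$ and take suprema over $p,p'$. This shows that $J_\lambda$ is supermodular. The last assertion follows from Theorem~\ref{thm:upper}.
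\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct the priced objective of one class of bidders. We then show how to turn such functions into convex markets, and finally combine the classes. We write $\norm\cdot$ for the $\ell_1$ norm and $(\cdot)^+$ for the componentwise positive part. The idea of building truncated submodular functions from expanders is due to Balcan and Harvey \cite{BH}.

\begin{lemma}\label{lem:gadget}
Let $D,j$ be positive integers with $j\le D/256$, and let $K$ be a set of $N\le2^{j-2}$ bidders. There is a function $\Phi(S;z,\xi)$ that is nondecreasing and supermodular in $S\subseteq K$, is concave and Lipschitz in $(z,\xi)\in\R_+\times\R^D_+$, and satisfies:
\begin{itemize}
\item[(i)] $-2(\norm\xi-z)^+\le\Phi(\emptyset;z,\xi)\le0$.
\item[(ii)] For each $l\in K$, there is $\xi^l$ with $\norm{\xi^l}\le1$ and $\Phi(\{l\};1,\xi^l)\ge1/2$.
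\item[(iii)] $\sum_{l\in K}[\Phi(K;z,\xi)-\Phi(K\setminus l;z,\xi)]\le2^{13}jNz/D+2\norm\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: an expander.} Call $T\subseteq K$ \emph{small} if $j|T|\le D/256$. There are sets $\Gamma(l)\subseteq\{1,\dots,D\}$ of size at most $j$ whose unions $\Gamma(T)=\bigcup_{l\in T}\Gamma(l)$ satisfy
\begin{equation}\label{eq:exp}
|\Gamma(T)|\ge3j|T|/4\qquad\text{for all small }T.
\end{equation}
To see this, let each bidder draw $j$ independent uniform elements. For a small set of size $r$, each of its $jr$ draws repeats an earlier one with conditional probability at most $2^{-8}$. So \eqref{eq:exp} fails for this set with probability at most $2^{jr}2^{-8jr/4}=2^{-jr}$. The union bound is at most $\sum_{r\ge1}(N2^{-j})^r<1$.

\emph{Step 2: a truncated set function.} Let $\beta=2048/D$. For $U\subseteq\{1,\dots,D\}$, define
\[
r(T,U)=|\Gamma(T)\cup U|-\frac{j|T|}2,\qquad\rho(S,U)=\min\Big\{\frac1\beta,\ \min_{T\subseteq S\text{ small}}r(T,U)\Big\}.
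\]
By \eqref{eq:exp}, $r(T,U)\ge j|T|/4$ for small $T$. Thus $0\le\rho(S,U)\le|U|$. The function $\rho$ is nonincreasing in $S$, and adding an element to $U$ raises it by an amount in $[0,1]$.

We claim that $\rho$ is submodular in each argument separately. Consider two values of one argument, with the other fixed. If one of the two values of $\rho$ equals $1/\beta$, the submodular inequality follows from monotonicity and $\rho\le1/\beta$. Otherwise, the two minimizers $T,T'$ satisfy $j|T|,j|T'|<4/\beta=D/512$. Then $T\cup T'$ and $T\cap T'$ are small. The inequality now follows because $r$, a coverage function minus a modular function, is jointly submodular in $(T,U)$.

For $w\in\R^D_+$, with superlevel sets $U_s=\{e\mid w_e>s\}$, let
\[
\hat\rho(S,w)=\int_0^\infty\rho(S,U_s)\,ds,\qquad H(S,w)=\norm w-\hat\rho(S,w).
\]
The function $\hat\rho(S,\cdot)$ is convex and nondecreasing. The function $H$ is nondecreasing in both arguments and supermodular in $S$. If $|U|\le1/\beta$, the truncation is inactive, and
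\[
|U|-\rho(S,U)=\max_{T\subseteq S\text{ small}}\big[j|T|/2-|\Gamma(T)\setminus U|\big].
\]
Let $w^S$ be $w$ with its entries outside $\Gamma(S)$ set to zero. It follows that
\begin{equation}\label{eq:local}
H(S,w)=H(S,w^S)\qquad\text{if $w$ has at most $1/\beta$ nonzero entries.}
\end{equation}

\emph{Step 3: definition and concavity.} Put
\begin{gather*}
w_1=(\xi-4\beta z\mathbf1)^+,\qquad w_2=(\xi-\beta\norm\xi\mathbf1)^+,\qquad\gamma=(\norm{w_2}+\norm\xi-2z)^+,\\
A(S)=\sum_{l\in S}\sum_{e\in\Gamma(l)}\min\{\xi_e,4\beta z\},\qquad\Phi(S;z,\xi)=A(S)+H(S,w_1\wedge w_2)-\gamma.
\end{gather*}
This function is Lipschitz in $(z,\xi)$, and nondecreasing and supermodular in $S$. The entries of $w_1,w_2$ and the function $\gamma$ are convex, and $A(S)$ is concave. The vector $w_2$ has at most $1/\beta$ nonzero entries. For fixed $S$, define
\[
\Phi_1=A(S)+H(S,w_1^S)-\gamma,\qquad\Phi_2=A(S)+H(S,w_2)-\gamma.
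\]
We have $w_1\le w_2$ if $\norm\xi\le4z$, and $w_2\le w_1$ otherwise. By \eqref{eq:local} and the monotonicity of $H$, we get $\Phi=\min\{\Phi_1,\Phi_2\}$ everywhere, and $\Phi=\Phi_1$ on $\{\norm\xi\le4z\}$.

Suppose that $e$ lies in $\Gamma(l)$ for exactly $m\ge1$ bidders $l\in S$. Its contribution to $A(S)+\norm{w_1^S}$ is $\xi_e+(m-1)\min\{\xi_e,4\beta z\}$, which is concave. Since $\hat\rho(S,w_1^S)$ and $\gamma$ are convex, $\Phi_1$ is concave everywhere. On $\{\norm\xi\ge2z\}$, the terms $\norm{w_2}$ cancel, and
\[
\Phi_2=A(S)-\hat\rho(S,w_2)-\norm\xi+2z
\]
is concave. Hence $\Phi$ is concave on both $\{\norm\xi\le4z\}$ and $\{\norm\xi\ge2z\}$. Every nonzero point of the orthant has a relative neighborhood inside one of these sets. A segment in the orthant can contain the origin only as an endpoint. By continuity, $\Phi$ is concave on the orthant.

\emph{Step 4: the three estimates.} Write $w=w_1\wedge w_2$. By \eqref{eq:local}, $\Phi(\emptyset;z,\xi)=-\gamma$. Since $\norm{w_2}\le\norm\xi$, this gives (i).

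For (ii), take $z=1$ and $\xi^l=\mathbf1_{\Gamma(l)}/j$. Then $\gamma=0$ and $w=(1/j-4\beta)^+\mathbf1_{\Gamma(l)}$. The set $\{l\}$ is small and $|\Gamma(l)|\ge j/2$, so
\[
\Phi(\{l\};1,\xi^l)\ge\frac j2\min\{1/j,4\beta\}+\frac j2(1/j-4\beta)^+=\frac12.
\]

For (iii), the term $A$ contributes at most $4\beta zjN=2^{13}jNz/D$. Let $U$ be a superlevel set of $w$, so that $|U|\le1/\beta$. Choose a small $T$ with $\rho(K,U)=r(T,U)$. Then $j|T|/4\le|U|$. Removing $l$ from $K$ leaves $\rho$ unchanged if $l\notin T$, and raises it by at most $j/2$ if $l\in T$. These increases sum to at most $2|U|$. Integrating over the levels, $H$ contributes at most $2\norm w\le2\norm\xi$.
\end{proof}

The next lemma obtains a convex market by a logarithmic change of variables.

\begin{lemma}\label{lem:real}
Let $f(S,\lambda)$ be nondecreasing and supermodular in $S\subseteq L$, and concave and Lipschitz in $\lambda\in\R^k_+$. For $\delta>0$, put
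\[
\tilde f(S,\lambda)=f(S,\lambda)+\delta|S|-\delta\norm\lambda_2^2.
\]
There is a market of the form described in Theorem~\ref{thm:lower} that satisfies part (i) of that theorem and has $J_\lambda(\B_R)=\tilde f(L\setminus R,\lambda)$ for all $R$ and $\lambda$. The infimum in \eqref{eq:market} is attained for every $R$.
\end{lemma}

\begin{proof}
For $s\in[0,1]^L$, let $\hat f(s,\lambda)=\int_0^1f(\{l\mid s_l>a\},\lambda)\,da$. This function is concave in each argument separately, and nondecreasing and supermodular in $s$. The marginal values of the set function $f(\cdot,\lambda)-f(\cdot,\lambda')$ are bounded by a multiple of $\norm{\lambda-\lambda'}_2$. Hence there is $\ell>0$ with
\begin{equation}\label{eq:mixed}
|\hat f(s,\lambda)-\hat f(s',\lambda)-\hat f(s,\lambda')+\hat f(s',\lambda')|\le\ell\norm{s-s'}_2\norm{\lambda-\lambda'}_2.
\end{equation}
Let $\varepsilon=(\delta/\ell)^2$ and $Q=e^{1/\varepsilon}-1$. For $q\in[0,Q]^L$, put $s_l(q)=\varepsilon\ln(1+q_l)$ and
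\[
P(q,\lambda)=\hat f(s(q),\lambda)+\delta\sum_ls_l(q)-\delta\norm\lambda_2^2.
\]
Then $P$ is nondecreasing and supermodular in $q$, and $P(Q\mathbf1_S,\lambda)=\tilde f(S,\lambda)$.

We claim that $P$ is jointly concave. By continuity, it suffices to prove midpoint concavity for nearby points $(q,\lambda)$ and $(q',\lambda')$. Write $s=s(q)$ and $s'=s(q')$, and assume $|s_l-s'_l|\le2\varepsilon$ for all $l$. Put $a=\norm{s-s'}_2$ and $b=\norm{\lambda-\lambda'}_2$, and denote midpoints by bars. Since $\ln\cosh u\ge u^2/4$ for $|u|\le1$,
\[
s_l(\bar q)-\bar s_l=\varepsilon\ln\cosh\frac{s_l-s'_l}{2\varepsilon}\ge\frac{(s_l-s'_l)^2}{16\varepsilon}.
\]
By monotonicity and separate concavity, $\hat f(s(\bar q),\bar\lambda)$ is at least the average of the four values of $\hat f$ in \eqref{eq:mixed}. Therefore
\[
P(\bar q,\bar\lambda)-\frac{P(q,\lambda)+P(q',\lambda')}2\ge\frac{\delta a^2}{16\varepsilon}+\frac{\delta b^2}4-\frac{\ell ab}4=\frac\delta{16}\Big(\frac{\ell a}\delta-2b\Big)^2\ge0.
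\]
This proves the claim. Now define
\[
d(x,y)=\max_{q\in[0,Q]^L,\ \lambda\in\R^k_+}\big[P(q,\lambda)-q^\top x-\lambda^\top y\big].
\]
This function is convex and nonincreasing in $y$. It is finite because of the quadratic term in $P$. The function $\lambda\mapsto\max_q[P(q,\lambda)-q^\top x]$ is continuous and concave on $\R^k_+$, so it equals its biconjugate:
\[
\inf_y\big[d(x,y)+\lambda^\top y\big]=\max_{q\in[0,Q]^L}\big[P(q,\lambda)-q^\top x\big].
\]
We minimize over $x$, using the minimax theorem and the monotonicity of $P$. For $p\in\R^L_+$ and $R\subseteq L$, this gives
\[
\inf_{x\ge0,\,y}\big[d(x,y)+p^\top x+\lambda^\top y\big]=P(p\wedge Q\mathbf1,\lambda),\qquad J_\lambda(\B_R)=P(Q\mathbf1_{L\setminus R},\lambda).
\]
These identities prove gross substitutability, the formula for $J_\lambda$, and Definition~\ref{def}(i).

Finally, let $\bar P(q)=\max_\lambda P(q,\lambda)$. This function is nondecreasing. It is also Lipschitz, because the maximizers lie in a fixed compact set. In \eqref{eq:market} we may take $y=0$. If $x_{-R}=0$, then
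\[
d(x,0)=\max_q\big[\bar P(q)-q^\top x\big]\ge\bar P(Q\mathbf1_{L\setminus R}).
\]
Equality holds when all $x_l$ with $l\in R$ exceed the Lipschitz constant of $\bar P$. So the infimum is attained and equals $\max_\lambda J_\lambda(\B_R)$, which is Definition~\ref{def}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lfloor k/2\rfloor$, and let $i$ and $i'$ range over the integers between $\log_2D$ and $D/2048$. Set
\[
j_i=8i,\qquad\tau_i=64^{-i},\qquad N_i=\lfloor64^iD/j_i\rfloor.
\]
For large $k$, we have $j_i\le D/256$ and $N_i\le2^{7i}\le2^{j_i-2}$. Moreover, $D/(2j_i)\le\tau_iN_i\le D/j_i$. Let $L$ be the disjoint union of sets $L_i$ of size $N_i$, and let $\Phi_i$ be given by Lemma~\ref{lem:gadget} for $L_i$ and $j_i$.

The vector $\lambda\in\R^k_+$ consists of $\xi\in\R^D_+$, one coordinate $z_i$ for each class, and spare coordinates. Define
\[
f(S,\lambda)=\sum_i\tau_i\,\Phi_i(S\cap L_i;z_i,4^i\xi)-2^{14}(\norm\lambda-2)^+.
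\]
Apply Lemma~\ref{lem:real} with $\delta\le\min\{1/|L|,\ \min_i\tau_i/48\}$. The resulting market satisfies (i), and $J(\B_{-S})=\max_\lambda\tilde f(S,\lambda)$.

(ii) By Lemma~\ref{lem:gadget}(i), $f(\emptyset,\lambda)\le0$, with equality at $\lambda=0$. Hence $J(\B)=0$. By Lemma~\ref{lem:gadget}(iii),
\begin{equation}\label{eq:last}
\sum_{l\in L}\big[f(L,\lambda)-f(L\setminus l,\lambda)\big]\le\sum_i\big(2^{13}z_i+2\cdot16^{-i}\norm\xi\big)\le2^{13}\norm\lambda.
\end{equation}
By supermodularity, the left side is at least $f(L,\lambda)-f(\emptyset,\lambda)$. Therefore
\begin{equation}\label{eq:top}
f(L,\lambda)\le2^{13}\norm\lambda-2^{14}(\norm\lambda-2)^+\le2^{14},
\end{equation}
and $\Delta\le2^{14}+1$.

For $l\in L_i$, choose $\xi=4^{-i}\xi^l$ and $z_{i'}=4^{i'-i}$ for $i'\le i$, and set all other coordinates to zero. Then $\norm\lambda\le2$. By Lemma~\ref{lem:gadget}, the classes $i'<i$ contribute zero to $f(\{l\},\lambda)$, and class $i$ contributes at least $\tau_i/2$. Each class $i'>i$ contributes at least $-2\tau_{i'}4^{i'-i}=-2\tau_i16^{i-i'}$. Hence
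\[
\bar u_l\ge\tilde f(\{l\},\lambda)\ge\frac{\tau_i}2-\frac{2\tau_i}{15}-4\delta\ge\frac{\tau_i}4.
\]
In particular, $\Delta>0$. The bids are zero, so the total VCG payment is
\[
\sum_{l\in L}\bar u_l\ge\sum_i\frac{\tau_iN_i}4\ge\frac D{64}\sum_{\log_2D\le i\le D/2048}\frac1i=\Omega(k\log k).
\]
By \eqref{eq:core} with $K=L$, a core-selecting mechanism pays at most $\Delta$.

(iii) Let $\lambda^*$ maximize $\tilde f(L,\cdot)$. Comparison with $\lambda=0$ gives $f(L,\lambda^*)\ge0$, so $\norm{\lambda^*}\le4$ by \eqref{eq:top}. Give bidder $l$ the start-up cost
\[
\omega_l=\tilde f(L,\lambda^*)-\tilde f(L\setminus l,\lambda^*)+\delta,
\]
incurred whenever $x_l>0$. By supermodularity, a feasible allocation with a nonempty set $R$ of winners has true cost at least
\[
\sum_{l\in R}\omega_l+\tilde f(L\setminus R,\lambda^*)>\tilde f(L,\lambda^*)=J(\B_\emptyset).
\]
The right side is the cost of buying nothing from the bidders, so all of them lose when truthful. By \eqref{eq:last}, $\sum_l\omega_l\le2^{15}+2$. Jointly bidding zero therefore gives them a collective utility of at least $\sum_l\bar u_l-2^{15}-2=\Omega(k\log k)$.

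Since $\Delta\le2^{14}+1$, both (ii) and (iii) hold with an absolute constant $c_2>0$. Together with Theorem~\ref{thm:upper}, this proves $\kappa(k)=\Theta(k\log k)$.
\end{proof}

\end{document}
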